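# Exact Asymptotics and Monotonicity of the Error of Multiclass Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether adding members to an ensemble eventually moves its classification error in one direction only. The known multiclass results need regularity conditions that exclude bagging, dropout and voting. We derive a Bahadur–Rao type formula for the probability that a given class is predicted. It holds for any number of classes and for light-tailed scores that may be dependent, discrete or degenerate. It shows that the error is eventually strictly monotone unless some contrast of the scores lies on a shifted lattice. In that case it gives an index that separates monotonicity from endless oscillation, except at one critical value. For plurality voting we prove eventual monotonicity without regularity conditions, starting from an explicit ensemble size that is optimal in the worst case up to a constant factor.

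## 1. Introduction

An ensemble classifier averages the score vectors of $n$ independently randomized models and predicts the class with the largest average. Random forests, deep ensembles, Monte Carlo dropout and voting over the answers of a language model all have this form. We ask whether the probability of misclassifying a given input is eventually monotone in $n$. The training data and the input are fixed, and probabilities refer to the randomization of the members.

The question goes back to Condorcet (1785). For votes between two classes it has been studied by Lam and Suen (1997) and Berend and Sapir (2005), and List and Goodin (2001) prove convergence of plurality voting with more classes. Probst and Boulesteix (2018) and Chen et al. (2024) find non-monotone error curves for random forests and language models. Cannings and Samworth (2017) and Lopes (2020) expand the error averaged over inputs, but their remainders are too large to determine the sign of a single increment.

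The closest work is that of Mattei and Garreau (2025). Under regularity conditions, they show that the error eventually decreases if the infinite ensemble is right and eventually increases if it is wrong. They note that these conditions are not mild, and relate them to counterexamples of Condorcet's type. Their multiclass argument uses an orthant expansion of Joutard (2017), in a form that needs a density and an orthant whose constraints all bind.

Both requirements matter in practice. Bootstrap samples, dropout masks and votes take finitely many values, so their scores have no density. Also, a misclassified input often has its true class in second place, and then most comparisons do not bind.

In this work we remove both requirements. Theorem 1 gives the exact asymptotics of the probability that a trailing class is predicted. Theorem 2 deduces that a lattice offset is the only possible obstruction to eventual monotonicity, and quantifies its effect. Theorem 3 gives a nonasymptotic result for plurality voting, where such an offset is always present.

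Our work also relates to the literature on sharp large deviations. With two classes, Theorem 1 is the theorem of Bahadur and Ranga Rao (1960). Ney (1983) and Iltis (1995) study multivariate problems through dominating points. Hashorva and Hüsler (2003) separate binding, weakly binding and slack constraints for Gaussian vectors. Shi et al. (2024) expand the probability of simultaneous incorrect comparisons among independent alternatives with densities of bounded variation. We use their technique of tilting at the constrained minimizer and applying Fourier analysis to the binding comparisons. To dispense with densities we use a local limit theorem of the kind proved by Stone (1967) and Doney (1991).

Section 2 gives the setting and the expansion, and Section 3 proves it. Section 4 derives the monotonicity conditions. Section 5 treats plurality voting and test sets, and Section 6 concludes. The remaining proofs are in the appendix.

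## 2. Setting and Main Results

### 2.1. Notations

Inequalities between vectors are coordinatewise, and $x^A$ is the restriction of $x$ to the coordinates in $A$. For a vector $x$ of any length, put
$$w(x)=\frac{\mathbf 1\{x\ge0\}}{1+\#\{i:x^i=0\}}.$$
Conditions on an empty set of coordinates are vacuous.

### 2.2. Ensemble Classification

There are $K\ge2$ classes. The members' scores $X,X_1,X_2,\dots$ are i.i.d. vectors in $\mathbb R^K$ with mean $\mu$. Let $T_n$ be the set of classes that maximize $X_1+\dots+X_n$. The ensemble predicts a uniform element of $T_n$, so it predicts class $j$ with probability
$$P_j(n)=\mathbb E\big[\mathbf 1\{j\in T_n\}/|T_n|\big].$$
Call $j$ *viable* if $\mathbb P(T_n=\{j\})>0$ for some $n$.

**Assumption 1 (Light tails).** $\mathbb E e^{t\cdot X}<\infty$ for all $t\in\mathbb R^K$.

**Assumption 2 (No class wins only by ties).** If $j$ is not viable, then $P_j(n)=0$ for all $n$.

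Assumption 1 holds for bounded scores. Assumption 2 holds for plurality voting, and whenever ties have probability zero.

If $y$ is the true class, the error is $\mathrm{Err}(n)=1-P_y(n)$. The ensemble is *right in the limit* if $\mu^y>\mu^j$ for all $j\ne y$, in which case $\mathrm{Err}(\infty)=0$. It is *wrong in the limit* if $\mu^y<\max_j\mu^j$, in which case $\mathrm{Err}(\infty)=1$. Monotonicity in both cases means that
$$\Delta(n)=|\mathrm{Err}(n)-\mathrm{Err}(\infty)|$$
decreases.

### 2.3. The Expansion

Fix a viable class $j$ with $\mu^j<\max_i\mu^i$. Its margin vector is $D=(X^j-X^i)_{i\ne j}$. Let $S_n$ be the sum of the margin vectors of the first $n$ members, so that $P_j(n)=\mathbb E\,w(S_n)$. Define
$$M(\lambda)=\mathbb E e^{\lambda\cdot D},\qquad \rho_j=\min_{\lambda\ge0}M(\lambda).$$
Fix a minimizer $\lambda$ whose support $A$ is as large as possible. We call the comparisons in $A$ *binding*.

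Let $V\subseteq\mathbb R^A$ be the linear span of the support of $D^A$, and let $r_j=\dim V$. Let $G\subseteq V$ be the closed additive group generated by differences of points of that support, and let $\nu$ be a Haar measure on $G$. For any point $a$ of the support we have $S_n^A\in na+G$. Define
$$\Theta_j(n)=\int_G e^{-\lambda^A\cdot(na+g)}\,w(na+g)\,\nu(dg).\tag{1}$$

**Theorem 1 (Main).** *Under Assumption 1, let $j$ be viable with $\mu^j<\max_i\mu^i$. Then $0<\rho_j<1$ and $r_j\ge1$, the sequence $\Theta_j(n)$ is bounded away from $0$ and $\infty$, and*
$$P_j(n)=c_j\,\Theta_j(n)\,\frac{\rho_j^{\,n}}{n^{r_j/2}}\,\big(1+o(1)\big),$$
*where the constant $c_j>0$ is given in (2).*

The polynomial order is set by the rank of the binding margins. The factor $\Theta_j(n)$ depends on $n$ only through the coset $na+G$, so it is constant if $a\in G$.

## 3. Approximation Methodology

Section 3.1 changes the measure and classifies the comparisons. Section 3.2 gives a local limit theorem, and Section 3.3 combines the two. We drop the subscript $j$ from $\rho$, $r$, $c$ and $\Theta$.

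### 3.1. Exponential Tilting

Let $\mathbb Q$ make the members i.i.d., each with density $e^{\lambda\cdot D}/\rho$ relative to its original law. Split the comparisons outside $A$ into
$$B=\{i\notin A:\mathbb E_{\mathbb Q}D^i=0\},\qquad C=\{i\notin A:\mathbb E_{\mathbb Q}D^i>0\}.$$
Let $HD^A$ be the least-squares linear predictor of $D^B$ from $D^A$ under $\mathbb Q$. Put $W=D^B-HD^A$, and let $Z$ be a centered Gaussian vector with covariance $\mathrm{Cov}_{\mathbb Q}(W)$.

**Lemma 1.** *Under the hypotheses of Theorem 1:*

1. *The minimum $\rho$ is attained and lies in $(0,1)$. Some minimizer has a support containing those of all the others.*
2. *$\mathbb E_{\mathbb Q}D\ge0$ and $\mathbb E_{\mathbb Q}D^A=0$. The group $G$ spans $V$, and $V$ contains a strictly positive vector.*
3. *$\mathbb P(Z>0)>0$, and every coordinate of $Z$ has positive variance.*

By the structure theorem for closed subgroups of Euclidean space, we can choose linear coordinates on $V$ in which
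$$G=\mathbb R^s\times\mathbb Z^{r-s}$$
for some $0\le s\le r$. In these coordinates, normalize $\nu$ as Lebesgue measure times counting measure, and let $\Sigma$ be the covariance of $D^A$ under $\mathbb Q$. It is nonsingular by Lemma 1. Set
$$c_0=(2\pi)^{-r/2}(\det\Sigma)^{-1/2},\qquad c=c_0\,\mathbb P(Z>0).\tag{2}$$

### 3.2. A Local Limit Theorem

Since $V/G$ is compact, we can choose a bounded sequence $a_n\in na+G$. Put
$$\Gamma_n=S_n^A-a_n\in G,\qquad Z_n=n^{-1/2}(S_n^B-HS_n^A).$$

**Lemma 2.**

1. *There is a constant $C_1$ such that $\mathbb Q(|S_n^A|\le v)\le C_1(1+v)^r n^{-r/2}$ for all $n\ge1$ and $v\ge0$.*
2. *For each fixed $v$,*
$$n^{r/2}\,\mathbb Q\big((\Gamma_n,Z_n)\in E\big)\longrightarrow c_0\int_G\mathbb P\big((g,Z)\in E\big)\,\nu(dg)$$
*uniformly over convex Borel sets $E\subseteq\{x\in V:|x|\le v\}\times\mathbb R^B$.*

The uniformity is needed because the coset $na+G$ moves relative to the discontinuities of $w$.

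### 3.3. Proof of Theorem 1

For $v\ge0$ and $x\in\mathbb R^A$, put $f_v(x)=w(x)\mathbf 1\{\lambda^A\cdot x\le v\}$. Define
$$I_n(v)=n^{r/2}\,\mathbb E_{\mathbb Q}\big[w(S_n)\mathbf 1\{\lambda\cdot S_n\le v\}\big],\qquad \theta_n(v)=\int_G f_v(a_n+g)\,\nu(dg).$$
The change of measure gives $P_j(n)=\rho^n\,\mathbb E_{\mathbb Q}[e^{-\lambda\cdot S_n}w(S_n)]$. Since $e^{-t}=\int_0^\infty e^{-v}\mathbf 1\{t\le v\}\,dv$ for $t\ge0$,
$$n^{r/2}\rho^{-n}P_j(n)=\int_0^\infty e^{-v}I_n(v)\,dv,\qquad \Theta(n)=\int_0^\infty e^{-v}\theta_n(v)\,dv.\tag{3}$$

The function $f_v$ vanishes unless $|x|\le v/\min_{i\in A}\lambda^i$. By Lemma 2(1) and the form of $\nu$, both $I_n(v)$ and $\theta_n(v)$ are $O((1+v)^r)$ uniformly in $n$. In particular $\Theta(n)$ is bounded above.

We next show that $I_n(v)-c\,\theta_n(v)\to0$ for fixed $v$. We have
$$w(S_n^A)\,\mathbf 1\{S_n^B>0,\ S_n^C>0\}\le w(S_n)\le w(S_n^A)\,\mathbf 1\{S_n^B\ge0\}.$$
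The coordinates in $C$ have positive mean under $\mathbb Q$. By Chernoff's bound, $S_n^C>0$ fails with exponentially small probability, so this condition can be dropped.

The condition $S_n^B>0$ reads $Z_n+n^{-1/2}H(a_n+\Gamma_n)>0$, which is convex in $(\Gamma_n,Z_n)$. Also, $w$ is constant on each relatively open face of the orthant, so $f_v$ is a finite linear combination of indicators of bounded convex sets. Lemma 2(2) therefore gives
$$n^{r/2}\mathbb E_{\mathbb Q}\big[f_v(S_n^A)\mathbf 1\{S_n^B>0\}\big]=c_0\int_G f_v(a_n+g)\,\mathbb P\Big(Z+\frac{H(a_n+g)}{\sqrt n}>0\Big)\nu(dg)+o(1).$$
The same holds with weak inequalities. By Lemma 1(3), in both versions the probability tends to $\mathbb P(Z>0)$, uniformly for $a_n+g$ in the support of $f_v$. Hence $I_n(v)-c\,\theta_n(v)\to0$. Dominated convergence in (3) yields
$$n^{r/2}\rho^{-n}P_j(n)=c\,\Theta(n)+o(1).$$

It remains to bound $\Theta(n)$ below. Since $V$ contains a strictly positive vector, some translate of the coordinate cube $[0,1]^r$ of $V$ lies inside the open orthant of $\mathbb R^A$. The set of $g\in G$ with $na+g$ in this translate has $\nu$-measure at least one. On it the integrand of (1) is at least a positive constant that does not depend on $n$. ∎

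## 4. Monotonicity Conditions

### 4.1. The Oscillation Index

A *contrast* is a variable $\sum_i t_iX^i$ with $\sum_i t_i=0$. Call a real random variable *periodic* if it is nonconstant and takes its values in $a+h\mathbb Z$ for some $0<a<h$. Call the ensemble *aperiodic* if no contrast is periodic.

Under Assumption 2 we have $\Delta(n)=\sum_{j\in\mathcal J}P_j(n)$ for the following set $\mathcal J$. If the ensemble is right in the limit, $\mathcal J$ consists of the viable classes other than $y$. If it is wrong in the limit, $\mathcal J=\{y\}$ when $y$ is viable, and $\mathcal J$ is empty otherwise. An empty $\mathcal J$ means that the error is constant, so we assume $\mathcal J\neq\emptyset$.

Let $\rho_*=\max_{j\in\mathcal J}\rho_j$, and let $r_*$ be the least $r_j$ among the maximizers. Call $j\in\mathcal J$ *dominant* if $(\rho_j,r_j)=(\rho_*,r_*)$. Define
$$\Phi(n)=\sum_{j\text{ dominant}}c_j\Theta_j(n),\qquad R=\rho_*\limsup_{n\to\infty}\frac{\Phi(n+1)}{\Phi(n)}.$$

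**Theorem 2.** *Let Assumptions 1 and 2 hold, let the ensemble be right or wrong in the limit, and let $\mathcal J\ne\emptyset$.*

1. *There are $n_0$ and $L$ such that $\Delta(n')<\Delta(n)$ whenever $n\ge n_0$ and $n'\ge n+L$.*
2. *If $R<1$, then $\Delta(n+1)<\Delta(n)$ for all large $n$. If $R>1$, then $\Delta(n+1)>\Delta(n)$ for infinitely many $n$.*
3. *If the ensemble is aperiodic, then $\Delta(n+1)/\Delta(n)\to\rho_*<1$. The error is then eventually strictly decreasing if the ensemble is right in the limit, and eventually strictly increasing if it is wrong.*
4. *If the ensemble is right in the limit, then $r_*=1$, and the conclusion of part 3 holds as soon as none of the differences $X^j-X^y$ is periodic.*

*Proof.* Theorem 1 gives
$$\Delta(n)=\Phi(n)\,\rho_*^{\,n}\,n^{-r_*/2}(1+o(1)),\tag{4}$$
with $\Phi$ bounded away from $0$ and $\infty$. Thus $\Delta(n')/\Delta(n)=O(\rho_*^{\,n'-n})$ uniformly for $n'\ge n\ge n_0$, which proves part 1. Also $\limsup\Delta(n+1)/\Delta(n)=R$, which proves part 2.

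For part 3, fix $j\in\mathcal J$ and use the coordinates in which $G=\mathbb R^s\times\mathbb Z^{r-s}$. Each of the last $r-s$ coordinates of $D^A$ is a nonconstant contrast whose values differ by integers. As it is not periodic, its values are integers. Hence $a\in G$, so $\Theta_j$ is constant, and so is $\Phi$.

For part 4, let $\bar\rho_j=\min_{t\ge0}\mathbb E e^{t(X^j-X^y)}$ for $j\in\mathcal J$, and note that $\bar\rho_j\ge\rho_j$. The error is at least that of the two-class ensemble $(X^j,X^y)$, which has order $\bar\rho_j^{\,n}n^{-1/2}$ by Theorem 1. Comparison with (4) gives $\rho_*=\max_j\bar\rho_j$ and $r_*=1$.

A dominant class $j$ therefore has $\rho_j=\bar\rho_j$. So $M$ has a minimizer supported on the single coordinate $y$, and hence $y\in A$. Since $V$ is one-dimensional, the one coordinate of $D^A$ used in part 3 is a nonzero multiple of $X^j-X^y$. The argument for part 3 now applies. ∎

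**Remark 1.** Let $\tilde X=(X^i-X^K)_{i<K}$. The ensemble is aperiodic in each of the following cases.

- The law of $\tilde X$ has a nonzero absolutely continuous part.
- $\mathbb P(\tilde X=0)>0$.
- The law of $\tilde X$ has $K+1$ atoms in generic position, meaning outside a fixed Lebesgue null set of configurations.

The first two are immediate. For the third, let $v_1,\dots,v_K$ be the differences of the atoms from one of them. Generically $v_1,\dots,v_{K-1}$ form a basis, and $v_K=\sum_{i<K}\alpha_iv_i$ with $1,\alpha_1,\dots,\alpha_{K-1}$ rationally independent. Then $t\cdot v_i\in\mathbb Z$ for all $i$ forces $t=0$. Thus part 3 covers generic finitely supported scores with more than $K$ values.

### 4.2. Periodic Ensembles

The following two examples are verified in the appendix.

**Example 1 (Two classes).** Let $D$ be the margin of the trailing class. Suppose that $G=h\mathbb Z$ and $D\in a+h\mathbb Z$ with $0<a<h$, and put $b=h-a$. Then
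$$R=\begin{cases}\rho\,e^{\lambda b}, & h/a\notin\mathbb Z,\\[2pt] \rho\,e^{\lambda b}\,(1+e^{-\lambda h})/2, & h/a\in\mathbb Z.\end{cases}$$
If $D$ takes only the values $a$ and $-b$, then $R=1$ when $a=b$ and $R>1$ otherwise. So every two-valued margin other than Condorcet's symmetric vote produces an error that oscillates forever.

**Example 2 (Oscillation with smooth margins).** Let $X=(U,\xi,-\xi)$ and $y=1$, where $U\sim N(-\sigma^2,\sigma^2)$ and $\xi$ is an independent uniform sign. Both margins of the true class have smooth densities, and the true class is almost surely never tied. Nevertheless
$$R=e^{-\sigma^2/2}\cosh 1.$$
The error is eventually increasing if $\sigma^2>2\log\cosh1$, and oscillates forever if $0<\sigma^2<2\log\cosh1$. Thus part 4 of Theorem 2 does not extend to ensembles that are wrong in the limit.

## 5. Extensions

### 5.1. A Finite Threshold for Plurality Voting

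For general scores, the size at which monotonicity begins cannot be bounded in terms of $K$ and $\mu$. To see this, take a two-valued margin in Example 1 with $a/b$ irrational. It has no ties, and $\Delta$ increases at arbitrarily large $n$. Adding small centered uniform noise makes the ensemble aperiodic and preserves any chosen increase.

Plurality voting does admit such a bound. Here $X$ is the $i$th unit vector with probability $\pi_i$, where $\pi_1\ge\dots\ge\pi_K>0$. Put
$$\tau_n(j,b)=\mathbb E\big[\mathbf 1\{j,b\in T_n\}/|T_n|\big].$$
We use the following elementary multiclass form of Condorcet's identity, for which we claim no novelty.

**Lemma 3.** *For $n\ge1$,*
$$P_j(n+1)-P_j(n)=\sum_{b\ne j}(\pi_j-\pi_b)\,\tau_n(j,b).$$

*Proof.* Let $\hat y_n$ be the member of $T_n$ that first reached the leading count. Given the counts, all orders of the votes are equally likely. Exchanging the names of two leaders permutes these orders, so $\hat y_n$ is uniform on $T_n$.

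If vote $n+1$ goes to a member of $T_n$, that class becomes $\hat y_{n+1}$. Otherwise $\hat y_{n+1}=\hat y_n$. So for $b\ne j$ the prediction moves from $b$ to $j$ with probability $\pi_j\tau_n(j,b)$, and from $j$ to $b$ with probability $\pi_b\tau_n(j,b)$. ∎

It follows that $P_j$ is nondecreasing when $\pi_j=\pi_1$ and nonincreasing when $\pi_j=\pi_K$. An intermediate class gains from the classes below it and loses to those above it. The next theorem bounds the time until the losses prevail.

**Theorem 3.** *Let $K\ge3$ and $\pi_j<\pi_1$. Then $P_j(n+1)<P_j(n)$ for every*
$$n\ \ge\ 520\,\frac{\pi_1\log(18/\pi_1)}{(\pi_1-\pi_j)^2}.\tag{5}$$
*The statement is false if $520$ is replaced by $1/9$.*

The threshold involves only two vote probabilities and does not otherwise depend on the number of classes.

### 5.2. Error on a Test Set

Consider a finite test set on which the ensemble is right in the limit at some inputs and wrong at the others. Suppose that Assumptions 1 and 2 and aperiodicity hold at each input, and discard the inputs with constant error. By (4), each remaining input $x$ satisfies
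$$\mathrm{Err}_x(n)-\mathrm{Err}_x(\infty)=(\gamma_x+o(1))\,\rho_x^{\,n}\,n^{-r_x/2},$$
where $\gamma_x$ is positive if the limit is right and negative if it is wrong.

Let $\gamma$ be the sum of the $\gamma_x$ over the inputs with the slowest order of decay. Summing the expansions shows that the test error is eventually strictly decreasing if $\gamma>0$, and eventually strictly increasing if $\gamma<0$. In particular, if a single input has the slowest decay, it determines the direction for the whole test set.

## 6. Conclusions

Eventual monotonicity of the ensemble error needs neither a density nor a condition on the rank of the true class. Under Assumptions 1 and 2 it can fail only through a lattice offset, and even then it holds over blocks of bounded length. For plurality voting it always holds, from the explicit size (5) at the latest.

Two cases are left undecided for general scores: periodic ensembles with $R$ exactly equal to one, and inputs where the true class ties for the largest mean. Lemma 3 and Theorem 3 cover both cases for plurality voting.

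## References

Bahadur RR, Ranga Rao R (1960) On deviations of the sample mean. *Ann. Math. Statist.* 31.

Berend D, Sapir L (2005) Monotonicity in Condorcet jury theorem. *Soc. Choice Welf.* 24.

Breiman L (1968) *Probability*. Addison-Wesley.

Cannings TI, Samworth RJ (2017) Random-projection ensemble classification. *J. Roy. Statist. Soc. B* 79.

Chen L, Davis JQ, Hanin B, Bailis P, Stoica I, Zaharia M, Zou J (2024) Are more LLM calls all you need? arXiv:2403.02419.

Condorcet (1785) *Essai sur l'application de l'analyse à la probabilité des décisions rendues à la pluralité des voix*. Paris.

Doney RA (1991) A bivariate local limit theorem. *J. Multivariate Anal.* 36.

Hashorva E, Hüsler J (2003) On multivariate Gaussian tails. *Ann. Inst. Statist. Math.* 55.

Iltis M (1995) Sharp asymptotics of large deviations in $\mathbb R^d$. *J. Theoret. Probab.* 8.

Joutard C (2017) Multidimensional strong large deviation results. *Metrika* 80.

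Lam L, Suen CY (1997) Application of majority voting to pattern recognition. *IEEE Trans. Syst. Man Cybern. A* 27.

List C, Goodin RE (2001) Epistemic democracy: Generalizing the Condorcet jury theorem. *J. Polit. Philos.* 9.

Lopes ME (2020) Estimating a sharp convergence bound for randomized ensembles. *J. Statist. Plann. Inference* 204.

Mattei PA, Garreau D (2025) Are ensembles getting better all the time? *J. Mach. Learn. Res.* 26.

Ney P (1983) Dominating points and the asymptotics of large deviations for random walk on $\mathbb R^d$. *Ann. Probab.* 11.

Probst P, Boulesteix AL (2018) To tune or not to tune the number of trees in random forest. *J. Mach. Learn. Res.* 18.

Ranga Rao R (1962) Relations between weak and uniform convergence of measures with applications. *Ann. Math. Statist.* 33.

Shi X, Peng Y, Tuffin B (2024) Series expansion of probability of correct selection for improved finite budget allocation in ranking and selection. arXiv:2411.10695.

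Stone C (1967) On local and ratio limit theorems. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* 2.

## Appendix. Proofs of Lemmas and Theorems

### Proof of Lemma 1

(1) For nonzero $\beta\ge0$, viability gives $\mathbb P(\beta\cdot S_n>0)>0$ for some $n$, and hence $\mathbb P(\beta\cdot D>0)>0$. Suppose that $\lambda_k\ge0$, $|\lambda_k|\to\infty$ and $\lambda_k/|\lambda_k|\to\beta$. Fatou's lemma gives $M(\lambda_k)\to\infty$. So the minimum is attained, and it is positive.

Some coordinate of $\nabla M(0)=\mathbb ED$ is negative, so $\rho<1$ and every minimizer is nonzero. The minimizers form a convex set, so an average of finitely many of them has maximal support.

(2) Since $\mathbb E_{\mathbb Q}D=\nabla M(\lambda)/\rho$, the first assertion is the first-order optimality condition. The laws of $D$ under $\mathbb P$ and $\mathbb Q$ are equivalent, so the affine hull of the support of $D^A$ contains $0$. It therefore equals $V$, and $G$ spans $V$. Finally, $S_n^A\in V$ almost surely, and $S_n^A>0$ with positive probability for some $n$.

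(3) Assume $B\neq\emptyset$. It suffices to show that the range of $\mathrm{Cov}_{\mathbb Q}(W)$ meets the open orthant. If it does not, separation gives a nonzero $\beta\ge0$ orthogonal to that range. As $W$ is centered, $\beta\cdot W=0$ almost surely, that is,
$$\beta\cdot D^B-(H^\top\beta)\cdot D^A=0.$$
Add $\varepsilon\beta$ to $\lambda^B$ and subtract $\varepsilon H^\top\beta$ from $\lambda^A$. For small $\varepsilon>0$ this gives a nonnegative minimizer with larger support, a contradiction. ∎

### Proof of Lemma 2

We use the test-function method of Breiman (1968, Chapter 10). We also use the following theorem of Ranga Rao (1962): if finite measures on a Euclidean space converge weakly to an absolutely continuous measure, then they converge uniformly over convex Borel sets.

Work in the coordinates with $G=\mathbb R^s\times\mathbb Z^{r-s}$, and write $g=(g',g'')$. Let
$$\varphi(t,\eta)=\mathbb E_{\mathbb Q}e^{it\cdot D^A+i\eta\cdot W},\qquad \mathcal T=\mathbb R^s\times[-\pi,\pi]^{r-s}.$$
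If $|\varphi(t,0)|=1$, then $t\cdot g\in2\pi\mathbb Z$ for all $g\in G$. Hence $|\varphi(t,0)|<1$ on $\mathcal T\setminus\{0\}$. Since $D^A$ and $W$ are centered and uncorrelated and $\Sigma$ is nonsingular, Taylor's formula gives $\varepsilon,c_1>0$ with
$$|\varphi(t,\zeta)|\le e^{-c_1|t|^2+|\zeta|^2}\qquad\text{for }|t|,|\zeta|\le\varepsilon.\tag{6}$$

Choose a continuous, strictly positive, integrable function $h$ on $\mathbb R^s$ whose transform $\hat h(t)=\int h(x)e^{-it\cdot x}dx$ has compact support. A product of copies of $(\sin^2x+\sin^2(\sqrt2x))/x^2$ will do. For $k\in\mathbb Z^{r-s}$, Fourier inversion gives
$$n^{r/2}\,\mathbb E_{\mathbb Q}\big[h(\Gamma_n')\mathbf 1\{\Gamma_n''=k\}e^{i\theta\cdot\Gamma_n'+i\eta\cdot Z_n}\big]=\frac{n^{r/2}}{(2\pi)^r}\int_{\mathcal T}\hat h(t'-\theta)\,e^{-it''\cdot k-it\cdot a_n}\,\varphi\Big(t,\frac\eta{\sqrt n}\Big)^n dt.\tag{7}$$

Fix $\theta$, $\eta$ and $k$. The integrand vanishes outside a fixed compact set. On the part of that set with $|t|\ge\varepsilon$, continuity bounds $|\varphi(t,\eta/\sqrt n)|$ away from one for large $n$, so this part is negligible. On $|t|<\varepsilon$, rescale $t$ by $\sqrt n$ and use (6) for domination. Since $a_n$ is bounded, (7) converges to
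$$c_0\,\hat h(-\theta)\,\mathbb Ee^{i\eta\cdot Z}.$$

Both $Z_n$ and $Z$ lie in the range $\mathcal U$ of $\mathrm{Cov}_{\mathbb Q}(W)$. By Lévy's continuity theorem, the finite measures
$$n^{r/2}h(x)\,\mathbb Q(\Gamma_n'\in dx,\ \Gamma_n''=k,\ Z_n\in dz)$$
converge weakly on $\mathbb R^s\times\mathcal U$ to $c_0h(x)\,dx\,\mathbb P(Z\in dz)$, which is absolutely continuous on that space.

Multiplying by $1/h(x)$ and by the indicator of a large ball in $x$ preserves weak convergence, since the multiplier is bounded and almost everywhere continuous. Ranga Rao's theorem then gives uniformity over convex sets. Only finitely many $k$ are relevant, and slices of convex sets are convex. This proves part 2.

For part 1, take $\theta=\eta=k=0$ in (7) and replace $a_n$ by an arbitrary $u\in na+G$. The modulus of the integrand does not depend on $u$, so the same estimates bound (7) uniformly in $n$ and $u$. Since $h$ is bounded below on $[0,1]^s$,
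$$\mathbb Q\big(S_n^A\in u+[0,1]^s\times\{0\}\big)=O(n^{-r/2}).$$
The part of $na+G$ in a ball of radius $v$ is covered by $O((1+v)^r)$ such sets. ∎

### Proof of Example 1

Let $u=na\bmod h$ and $x=e^{-\lambda h}$. Summing the geometric series in (1) shows that $\Theta(n)$ is proportional to $e^{-\lambda u}$ if $u>0$, and to $(1+x)/2$ if $u=0$. Hence $e^{-\lambda b}\,\Theta(n+1)/\Theta(n)$ equals
$$\frac{2x}{1+x}\ \text{ if }u=0,\qquad x\ \text{ if }0<u<b,\qquad \frac{1+x}2\ \text{ if }u=b,\qquad 1\ \text{ if }u>b.$$
The last case recurs infinitely often unless $h/a$ is an integer. If $h/a$ is an integer, that case never occurs, and the case $u=b$ recurs and gives the largest value. This proves the formula for $R$.

Now let $D=-b$ with probability $q$ and $D=a$ otherwise. A negative mean is equivalent to $q>a/h$. Minimizing $M$ gives $e^{\lambda h}=qb/((1-q)a)$, so $\rho e^{\lambda b}=qh/a>1$. If $t=h/a$ is an integer, then
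$$R=\frac t2\Big(q+\frac{1-q}{t-1}\Big).$$
This equals one for $t=2$. For $t\ge3$ it is strictly increasing in $q$ and equals one at $q=1/t$, so $R>1$. ∎

### Proof of Example 2

Here $D=(U-\xi,U+\xi)$. With $t=\lambda^2+\lambda^3$, where the superscripts index the two competing classes,
$$M(\lambda)=e^{\sigma^2(t^2/2-t)}\cosh(\lambda^2-\lambda^3).$$
The minimizer is $(1/2,1/2)$, and $\rho=e^{-\sigma^2/2}$. In the coordinates $(u,k)$ given by the sums of $U$ and of $\xi$, the coset is $\mathbb R\times(n+2\mathbb Z)$ and the orthant is $\{u\ge|k|\}$. So $\Theta(n)$ is proportional to $\sum_{k\in n+2\mathbb Z}e^{-|k|}$. This sum is $\coth1$ for even $n$ and $1/\sinh1$ for odd $n$, which gives $R=\rho\cosh1$. ∎

### Proof of Theorem 3

Fix $n$ satisfying (5), and let $N_i$ be the number of votes for class $i$ among the first $n$. Put
$$\delta=1-\pi_j/\pi_1,\qquad \ell=\lfloor n\pi_1/16\rfloor,\qquad \tau=\tau_n(j,1).$$
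We have $\tau>0$, since $K\ge3$ and $n\ge2$. By (5),
$$\ell\delta^2\ge32.5\log(18/\pi_1)-1\ge32\log(18/\pi_1).\tag{8}$$
Split $\tau_n(j,b)=\tau^-(b)+\tau^+(b)$ according to whether $N_j<\ell$ or $N_j\ge\ell$. By Lemma 3,
$$P_j(n+1)-P_j(n)\le-\pi_1\delta\,\tau+F^-+F^+,\tag{9}$$
where
$$F^-=\pi_j\sum_{b\ne j}\tau^-(b),\qquad F^+=\sum_{b:\,\pi_b<\pi_j}(\pi_j-\pi_b)\,\tau^+(b).$$

*Step 1: gains at low counts.* In the notation of Lemma 3,
$$F^-=\mathbb P(\hat y_n\ne j,\ \hat y_{n+1}=j,\ N_j<\ell).$$
Put $F_0=\mathbb P(\hat y_n=j,\ N_j\le\ell)$. Let $\mathcal E$ be the event that, after $n+1$ votes, $j$ is the sole leader with at most $\ell$ votes. Then $\mathbb P(\mathcal E)\le F^-+F_0$.

The event defining $F^-$ implies both $\mathcal E$ and that the last vote is for $j$. By exchangeability, $F^-\le\frac{\ell}{n+1}\mathbb P(\mathcal E)$. Therefore
$$F^-\le\frac{\ell}{n+1-\ell}\,F_0\le\frac{\pi_1}{15}\,F_0.\tag{10}$$

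Let $\pi_0=1-\pi_1-\pi_j$ and $p(L,k)=\mathbb P(N_j=L,\ N_1=k)$. Distribute $t$ votes among the classes other than $1$ and $j$, with probabilities $\pi_i/\pi_0$, and call the counts $N_i'$. Define
$$\psi_L(t)=\mathbb E\,\frac{\mathbf 1\{\max_iN_i'\le L\}}{2+\#\{i:N_i'=L\}}.$$
This is nonincreasing in $t$ and nondecreasing in $L$. The contribution of the leading count $L$ to $\tau$ is $g_L=p(L,L)\,\psi_L(n-2L)$, so $\tau=\sum_Lg_L$.

For $k<L\le\ell$, the event $\{N_j=L,\ N_1=k\}$ contributes at most $2p(L,k)\,\psi_L(n-2L)$ to $F_0$. For $k=L$ it contributes $g_L$. Moreover, for $k<L\le\ell$,
$$\frac{p(L,k+1)}{p(L,k)}=\frac{(n-L-k)\pi_1}{(k+1)\pi_0}\ge14.$$
Summing over $k$ gives $F_0\le2\sum_{L\le\ell}g_L$.

We claim that $\sum_{L\le\ell}g_L\le2\delta\tau$. This is clear if $\delta\ge1/2$. Otherwise $\pi_j>\pi_1/2$, and for $L<2\ell$,
$$g_{L+1}\ge\frac{(n-2L)(n-2L-1)\,\pi_1\pi_j}{(L+1)^2\,\pi_0^2}\,g_L\ge18\,g_L,$$
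because $n-2L-1\ge3n/4$ and $L+1\le n\pi_1/8$. Shifting $L$ by $\ell$ gives $\sum_{L\le\ell}g_L\le18^{-\ell}\tau$. By (8), $18^{-\ell}\le1/\ell\le\delta$, which proves the claim. With (10) we obtain
$$F^-\le\tfrac4{15}\,\pi_1\delta\,\tau.\tag{11}$$

*Step 2: gains at high counts.* Fix $b$ with $\pi_b<\pi_j$. Put $z=\pi_b/\pi_1$, $u=1-z>\delta$ and $m=\lfloor\ell u/16\rfloor$. By (8), $m\ge2$. Exchanging the counts of classes $1$ and $b$ in the multinomial formula gives
$$\tau^+(b)=\mathbb E\Big[z^{\,N_1-N_b}\,\frac{\mathbf 1\{1,j\in T_n,\ N_j\ge\ell\}}{|T_n|}\Big].\tag{12}$$

Condition on the counts of all classes other than $1$, $j$ and $b$. Let $f(L)$ be the conditional probability of $N_1=N_j=L$, multiplied by the value of the fraction in (12) at that configuration. The level $L$ determines $N_b=k$ and the gap $d=L-k$. Raising $L$ by one raises $d$ by three.

Suppose that $f(L)>0$ and $d+2\le\ell u/4$. Then $L\ge\ell$, $d\ge0$ and $k\ge2$. At level $L+1$ the leaders are exactly $1$ and $j$, so the fraction does not decrease. Hence
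$$\frac{f(L+1)}{f(L)}\ge\frac{k(k-1)}{(L+1)^2}\cdot\frac{\pi_1\pi_j}{\pi_b^2}\ge\frac{(1-u/4)^2}{z}\ge\frac{1+z}{2z}\ge z^{-1/2}.$$

If $f(L)>0$ and $d<m$, this inequality can be applied $m$ times in succession, because the gaps at which it is used are at most $4m-4$. So the levels with $d<m$ carry at most a fraction $z^{m/2}$ of $\sum_Lf(L)$. At the other levels, $z^d\le z^{m/2}$. Averaging over the conditioning in (12) gives
$$\tau^+(b)\le2z^{m/2}\tau.$$

Now $\pi_j-\pi_b\le\pi_1u$, $z\le e^{-u}$ and $m/2-1\ge\ell u/32-3/2$. Therefore
$$(\pi_j-\pi_b)\,\tau^+(b)\le2\pi_b\,u\,z^{m/2-1}\tau\le9\pi_b\,u\,e^{-\ell u^2/32}\,\tau.$$
The function $ue^{-\ell u^2/32}$ decreases for $u\ge\delta$, since $\ell\delta^2\ge16$. Summing over $b$ and using (8),
$$F^+\le9\,\delta\,e^{-\ell\delta^2/32}\,\tau\le\tfrac12\,\pi_1\delta\,\tau.\tag{13}$$
Combining (9), (11) and (13) gives
$$P_j(n+1)-P_j(n)\le-\tfrac7{30}\,\pi_1\delta\,\tau<0.$$

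*Step 3: sharpness.* Let $\pi$ be proportional to $(1+2\varepsilon,\,1+\varepsilon,\,1,\dots,1)$ and take $j=2$. Fix $K$ and $t>0$, and let $\varepsilon\to0$. The multinomial central limit theorem gives
$$P_2\big(\lfloor Kt^2/\varepsilon^2\rfloor\big)\longrightarrow\Psi(t)=\mathbb P\big(\xi_2+t>\max\{\xi_1+2t,\ \xi_3,\dots,\xi_K\}\big),$$
where the $\xi_i$ are independent standard normal variables.

Put $\alpha=\sqrt{2\log K}$ and $\xi_*=\max_{i\ge3}\xi_i$. As $K\to\infty$,
$$\Psi(\alpha/2)\ge\mathbb P(\xi_2>\alpha/2)\,\mathbb P(\xi_1\le0)\,\mathbb P(\xi_*\le\alpha)=K^{-1/4+o(1)},$$
$$\Psi(\alpha/4)\le\mathbb P(\xi_2>5\alpha/8)+\mathbb P(\xi_*\le7\alpha/8)=K^{-25/64+o(1)}.$$
Thus $\Psi(\alpha/4)<\Psi(\alpha/2)$ for large $K$. For such $K$ and small $\varepsilon$, it follows that $P_2(n+1)>P_2(n)$ at some $n\ge\lfloor K\log K/(8\varepsilon^2)\rfloor$.

On the other hand, as $\varepsilon\to0$,
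$$\varepsilon^2\,\frac{\pi_1\log(18/\pi_1)}{(\pi_1-\pi_2)^2}\longrightarrow K\log(18K).$$
Since $\frac18\log K>\frac19\log(18K)$ for large $K$, the increase occurs beyond the threshold (5) with $520$ replaced by $1/9$. ∎
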